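# Adaptive Functional Mechanism: Private Release of Analytic Regression Objectives in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The functional mechanism publishes a noisy version of a whole regression objective. It is designed for polynomial losses, and it replaces any other loss by a polynomial. We ask which objectives can be released by an *arbitrary* private algorithm whose running time is polynomial in the number of records $n$ and the dimension $d$. Records lie in the unit ball, and parameters lie in a ball of fixed radius $R$.

For every real analytic loss, including the logistic loss, we give an $\epsilon$-differentially private mechanism with expected polynomial running time and uniform error $\tilde O((d/\epsilon n)^{1/2+\kappa})$. The constant $\kappa>0$ and the degree of the running time depend on the loss and on $R$. In contrast, adding data-independent noise to a sum of fixed features leaves error at least $n^{-16/R}$ for the logistic loss, already in dimension $O(\log n)$.

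Conversely, suppose that learning parity with noise is exponentially hard, in a form stated below. Then for every locally Lipschitz loss that is not analytic, and every large enough $R$, no polynomial-time private release has error $\mathrm{poly}(d)\,n^{-\zeta}$ for any $\zeta>0$.

## 1. INTRODUCTION

Private regression algorithms usually return one fitted model. The *functional mechanism* (FM) of Zhang, Zhang, Xiao, Yang and Winslett [30] makes the objective function itself private. An analyst who holds an accurate copy of the objective can try any number of regularizers, constraints and attribute subsets, or add objectives received from other sites, at no further privacy cost.

FM perturbs the coefficients of a polynomial. This suits linear regression, whose objective is quadratic. For logistic regression, FM truncates a Taylor series, which leaves an error that does not vanish as the database grows. Its authors intended the method for general objectives, and they closed by asking whether other approximation tools would be more accurate. Behind that question lies a more basic one: *which objective functions can be released privately and efficiently at all, and how accurately?*

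We answer this question for losses applied to a linear predictor, with records in the unit ball and parameters in a ball of fixed radius $R$. There are three results.

First, every real analytic loss can be released under $\epsilon$-differential privacy in expected polynomial time, with uniform error
$$O\big((d/\epsilon n)^{1/2+\kappa}\log^5 n\big)$$
for some $\kappa>0$ that depends on the loss and on $R$ (Theorem 1). For constant $\epsilon$ and $d\le n^{\kappa}$, this is $o(n^{-1/2})$, below the usual order of sampling error. We call the algorithm the *Adaptive Functional Mechanism* (AFM). It expands the loss around a different point for each pair of a record and a parameter, and it privately learns which coefficients to perturb.

Second, analyticity is necessary, provided that learning parity with noise is exponentially hard (Assumption 1). If a locally Lipschitz loss fails to be analytic at even one point, then for large enough $R$ no polynomial-time private release has error $\mathrm{poly}(d)\,n^{-\zeta}$, however small $\zeta>0$ is (Theorem 2). This covers the hinge, quantile and Huber losses, and also infinitely differentiable losses that are not analytic. The output format is unrestricted. Under the assumption there is therefore a gap: either an exponent above $1/2$ is efficiently achievable at every radius, or no positive exponent is efficiently achievable at large radii.

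Third, a better approximation tool alone cannot give the first result. For the logistic loss in dimension $O(\log n)$, every $\epsilon$-differentially private mechanism that adds data-independent noise to a sum of fixed features has error at least $n^{-16/R}$. Also, no $\epsilon$-differentially private algorithm of any running time achieves error $n^{-1/2-8/R}$ for all large $n$. So $1/2$ is the best exponent valid for all radii. These two bounds are unconditional (Theorem 3).

The results are theoretical. The degree of AFM's running time grows quickly with $R$, and we make no claim of practicality.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 develops a private method for vector-valued queries, which Section 5 applies to analytic losses. Section 6 treats non-analytic losses, Section 7 proves the limits for logistic regression, and Section 8 concludes.

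## 2. RELATED WORK

A single minimizer of a convex objective can be computed privately and efficiently [3]. For releasing the whole function, two families of methods are known.

The first family perturbs the coefficients of a fixed expansion. It includes FM [30], the Bernstein mechanism [1], and the method of Thaler et al. [26] for marginals. Zheng et al. [31] and Wang et al. [29] use polynomial approximation for linear models under local privacy. Bounds for general smooth functions [1, 10] deteriorate rapidly with the dimension. Section 7 limits all additive methods in this family.

The second family adapts to the data. The mechanisms of Blum et al. [4] and of Hardt and Rothblum [20] give error $\mathrm{poly}(d)\,n^{-\Omega(1)}$ for every Lipschitz loss, in time exponential in $d$. Blum et al. also use random projections for large-margin halfspaces, at a cost exponential in a power of the inverse margin. Fitzsimons [16] obtains the square-root rate for scalar queries under pure privacy, and Zou [32] does so in time polynomial in the sizes of the universe and the query set. Both sizes are exponential in $d$ here. The vector-valued method of Ghazi et al. [17] also works over an explicit universe. Ferrando and Sheldon [15] use data-dependent query release to improve regression from polynomial sufficient statistics. We know of no earlier polynomial-time release of the logistic objective whose error exponent stays bounded away from zero as $R$ grows.

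AFM borrows several ideas. Selection-only multiplicative weights appears in [16, 32], and Lemma 2 is a version of it. Perturbing the input to turn a curvature bound into pure privacy is due to Zou [32]. Charging a record only for the items actually selected goes back to the set cover algorithm of Gupta et al. [19]. Lemma 1 combines the last two ideas for signed scores and squared charges. We also use orthogonal greedy approximation [9], random hyperplane hashing [7], and a halving scheme in the spirit of boosting for queries [13].

On the negative side, Ullman and Vadhan [28] prove hardness for synthetic data. Hardness for arbitrary outputs comes from traitor tracing [12, 23], with queries that evaluate decryption algorithms. Goyal et al. [18] observe that tracing with small success probability is enough, and we use that observation. Dagan and Feldman [8] prove lower bounds for linear models under non-interactive local privacy.

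## 3. PRELIMINARIES

A database $D$ consists of $n\ge2$ records $x_1,\dots,x_n\in\mathbb R^d$ with Euclidean norm $\|x_i\|\le1$. A loss $\ell:\mathbb R\to\mathbb R$ and a radius $R$ define the objective
$$f_D(\omega)=\frac1n\sum_{i=1}^n\ell(x_i^T\omega),\qquad\|\omega\|\le R .$$
Labels are absorbed into the records. For logistic regression, $\ell(t)=\ln(1+e^t)$, and an example $(x,y)$ with $y\in\{0,1\}$ becomes $(1-2y)x$. For a loss applied to a residual, the response becomes an extra coordinate, followed by rescaling.

**DEFINITION 1 (DIFFERENTIAL PRIVACY [11]).** *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$, whenever $D'$ is obtained from $D$ by replacing one record. When $\delta=0$, it is $\epsilon$-differentially private.*

**DEFINITION 2 (RELEASE).** *A release maps $D$ to a description of a function $\bar f$. It has error $\alpha$ if, for every $D$, we have $\sup_{\|\omega\|\le R}|\bar f(\omega)-f_D(\omega)|\le\alpha$ with probability at least $2/3$. It is efficient if the description is produced in expected time $\mathrm{poly}(n,d)$ and $\bar f$ can be evaluated from it in time $\mathrm{poly}(n,d)$.*

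We count real arithmetic, elementary functions, and draws from uniform and Gaussian distributions at unit cost. Polynomially many numbers that do not depend on the data, such as expansion coefficients of $\ell$, may be precomputed. The reduction in Section 6 uses the release as a black box, and its hardness assumption refers to the same model of computation as the release. Constants in $O(\cdot)$ may depend on $\ell$ and $R$.

We use Bernstein's theorem and its converse [27, Chapter 8]. A function analytic near $[-1,1]$ has geometrically decreasing Chebyshev coefficients. If the best uniform error of degree-$K$ polynomials for a function on $[-1,1]$ decreases geometrically in $K$, then the function extends analytically to a neighborhood of $[-1,1]$.

## 4. ADAPTIVE PERTURBATION

This section contains the private part of AFM. Section 4.1 gives the privacy argument, and Sections 4.2 and 4.3 use it to answer scalar and vector-valued queries. Records come from a finite universe $X$, which is never enumerated.

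### 4.1 Charging Only the Selected Outcomes

A *procedure with scale $L$* is a bounded sequence of steps. Each step is specified by public randomness and earlier outputs, and is of one of two kinds.

- A **selection** has a finite candidate set $A$ and a function $\Delta:A\times X\to[-1,1]$. The *score* of $a$ is $\sum_i\Delta(a,x_i)$. The step outputs $a$ with probability proportional to $\exp(\text{score}/2L)$, as in the exponential mechanism [24]. It charges $\Delta(a,x)^2$ to each $x\in X$, where $a$ is the *output*.
- A **measurement** has a vector-valued function $\psi$ on $X$. It outputs $\sum_i\psi(x_i)+\mathcal N(0,L^2I)$ and charges $\|\psi(x)\|^2$ to each $x$.

The procedure has *budget* $\Gamma$ if, for every possible transcript, every $x\in X$ is charged at most $\Gamma$ in total.

**LEMMA 1.** *Let $0<\rho\le1/2$, and let a procedure have budget $\Gamma$ and scale $L=2(\Gamma+\ln(2|X|/\rho))/\epsilon$. There is an $\epsilon$-differentially private algorithm that runs the procedure unchanged with probability $1-\rho$. Its only extra work is to process at most one additional random record in expectation.*

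PROOF. Draw a secret list $P$ of *phantoms*. Its length is $k$ with probability $(1-\rho)\rho^k$, and its entries $(x,\sigma)$ are independent and uniform in $X\times\{\pm1\}$. Thus $P$ has probability $\pi(P)=(1-\rho)(\rho/2|X|)^{|P|}$.

Run the procedure with two changes for each phantom $(x,\sigma)$. In each selection, multiply the weight of $a$ by $1+\sigma\Delta(a,x)/2$. In each measurement, add $\sigma L\psi(x)$. The list is empty with probability $1-\rho$, and its expected length is at most 1.

Fix the public randomness and a transcript. Let $p_P(w)>0$ be the density of this transcript when the database has histogram $w$. The same formulas define $p_P(w)$ for all $w\in\mathbb R^X$. Fix $x$ and $\sigma$, and put $Z_P=\partial\ln p_P/\partial w_x$. We examine the effect of appending $(x,\sigma)$ to $P$.

Consider a selection with output $a$. Let $\bar\Delta$ be the mean of $\Delta(\cdot,x)$ under that step's distribution, given $w$ and $P$. The step contributes $z=(\Delta(a,x)-\bar\Delta)/2L$ to $Z_P$. Appending the phantom multiplies its probability by
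$$\frac{1+\sigma\Delta(a,x)/2}{1+\sigma\bar\Delta/2}\ \ge\ \exp\big(\sigma Lz-\Delta(a,x)^2/4\big),$$
because $s-s^2\le\ln(1+s)\le s$ for $|s|\le1/2$.

A measurement with output $o$ and mean $\mu$ contributes $z=(o-\mu)^T\psi(x)/L^2$. Its density is multiplied by exactly $\exp(\sigma Lz-\|\psi(x)\|^2/2)$. Taking the product over all steps gives
$$p_{P+(x,\sigma)}\ \ge\ p_P\exp(\sigma LZ_P-\Gamma).$$

The algorithm's density is $\bar p=\sum_P\pi(P)p_P$. It can be differentiated term by term, since $p_P$ and its derivative are bounded uniformly in $P$ and $w$. Keep only the lists that end in $(x,\sigma)$, and apply Jensen's inequality:
$$\bar p\ \ge\ \frac{\rho e^{-\Gamma}}{2|X|}\sum_P\pi(P)p_Pe^{\sigma LZ_P}\ \ge\ \frac{\rho e^{-\Gamma}}{2|X|}\,\bar p\,\exp\Big(\sigma L\frac{\partial\ln\bar p}{\partial w_x}\Big).$$
Both signs are allowed, so $|\partial\ln\bar p/\partial w_x|\le\epsilon/2$ everywhere. Replacing a record changes at most two coordinates of $w$, each by 1. Hence it changes $\ln\bar p$ by at most $\epsilon$. ∎

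### 4.2 Scalar Queries

For the rest of Section 4, fix finite sets $U,V$, a matrix $c\in[-1,1]^{U\times V}$, a map $v:X\to V$, and a map $\phi$ from $X$ to the unit ball of $\mathbb R^N$. Write $v_i=v(x_i)$ and $\phi_i=\phi(x_i)$. Assume $L\le n$, and set
$$T=\lceil n/L\rceil,\qquad W=\sqrt{nL},\qquad\lambda=\lceil C_0\ln(n|U||V|)\rceil ,$$
where $C_0$ is a large absolute constant. Then $n/\sqrt T\le W$ and $L\sqrt T\le\sqrt2\,W$.

A *probe set* consists of $\lambda$ fresh public standard Gaussian vectors $\gamma_1,\dots,\gamma_\lambda\in\mathbb R^N$. It defines functions $s_l(x)$, equal to $\gamma_l^T\phi(x)/\lambda$ clipped to $[-1,1]$. The accuracy proofs use events of three kinds.

- **(E1)** A selection returns a score within $2L\lambda$ of the best score. This fails with probability at most $|A|e^{-\lambda}$.
- **(E2)** A vector $y$ determined before a probe set is drawn satisfies $\|y\|/2\lambda\le\max_l|\gamma_l^Ty|/\lambda\le\|y\|$. This fails with probability at most $(\lambda+1)2^{-\lambda}$. With $y=\phi_i$, it says that $s_l(x_i)$ is not clipped.
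- **(E3)** A centered Gaussian variable lies within $\lambda$ standard deviations of zero. This fails with probability at most $2^{-\lambda}$.

We use only $\mathrm{poly}(n,|U|,|V|,\lambda)$ such events, and the candidate sets have polynomial size. For large $C_0$, all the events therefore hold together with probability at least $1-1/n$. The accuracy claims of Lemmas 2 and 3 are made on these events. The budget claims hold always.

**LEMMA 2.** *For any $s:X\to[-1,1]$, a procedure with budget 1 estimates $m(u)=\sum_ic(u,v_i)s(x_i)$ within $7\lambda W$ for all $u\in U$.*

PROOF. Run the exponential weights algorithm for $T$ rounds, with the $2|V|$ signed columns $\pm c(\cdot,v)$ as experts. Let $h_t\in[-1,1]^U$ be their weighted mean in round $t$. Select $(u_t,\sigma_t)\in U\times\{\pm1\}$ using
$$\Delta((u,\sigma),x)=\sigma\big(c(u,v(x))s(x)-h_t(u)\big)/(2\sqrt T).$$
Give each expert a gain equal to $\sigma_t$ times its entry at $u_t$. Each round charges at most $1/T$.

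The vector $m/n$ is a convex combination of the experts. The standard regret bound [6, Theorem 2.2] gives
$$\sum_t\sigma_t\big(m(u_t)/n-h_t(u_t)\big)\le\sqrt{2T\ln(2|V|)}.$$
By (E1), $\|m-nh_t\|_\infty\le\sigma_t(m(u_t)-nh_t(u_t))+4L\lambda\sqrt T$. Hence the average of the vectors $nh_t$ has error at most $n\sqrt{2\lambda/T}+4L\lambda\sqrt T\le7\lambda W$. ∎

### 4.3 Vector-Valued Queries

Our target is now
$$M(u)=\sum_{i=1}^nc(u,v_i)\,\phi_i\in\mathbb R^N .$$
Applying Lemma 2 to each coordinate would cost a power of $N$. Instead, we privately find a subspace that captures most of $M$, and we measure the coefficients in that subspace.

For a nonempty $U'\subseteq U$, equip $\mathbb R^{U'}$ with the inner product $\langle a,b\rangle=\mathrm{avg}_{u\in U'}\,a(u)b(u)$. The restricted columns $c_v=c(\cdot,v)$ have norm at most 1. Given a subspace $E$, let $r_v$ be the component of $c_v$ orthogonal to $E$, and define the *residual*
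$$Q(u)=\sum_ir_{v_i}(u)\,\phi_i .$$

**LEMMA 3.** *A procedure with budget 1 finds a subspace $E$ of dimension at most $T$ such that $\mathrm{avg}_{u\in U'}\|Q(u)\|^2\le16\lambda^2W^2$.*

PROOF. Start with $E=\{0\}$ and repeat the following $T$ times. Draw a probe set, select $(v,l,\sigma)\in V\times[\lambda]\times\{\pm1\}$ using
$$\Delta((v,l,\sigma),x)=\sigma\,\langle r_v,c_{v(x)}\rangle\,s_l(x),$$
and add $r_v$ to $E$.

In every transcript, the selected vectors $r_v$ are mutually orthogonal and have norm at most 1. By Bessel's inequality, the total charge to $x$ is at most $\|c_{v(x)}\|^2\le1$.

For accuracy, consider one iteration. Put $\Phi=\mathrm{avg}_u\|Q(u)\|^2$ and
$$y_v=\sum_i\langle r_v,c_{v_i}\rangle\phi_i=\sum_i\langle r_v,r_{v_i}\rangle\phi_i .$$
Then $\Phi=\sum_iy_{v_i}^T\phi_i\le n\max_v\|y_v\|$. Adding a nonzero $r_v$ to $E$ decreases $\Phi$ by $\|y_v\|^2/\|r_v\|^2\ge\|y_v\|^2$. If $r_v=0$, then $y_v=0$ and nothing changes.

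The score of $(v,l,\sigma)$ is $\sigma\gamma_l^Ty_v/\lambda$. By (E1) and (E2), the selected $v$ satisfies
$$\|y_v\|\ \ge\ \frac{\Phi}{2n\lambda}-2L\lambda .$$
While $\Phi\ge8\lambda^2W^2$, this is at least $\Phi/4n\lambda$. The iteration then decreases $\Phi$ by at least $\Phi^2/16n^2\lambda^2$, so it increases $1/\Phi$ by at least $1/16n^2\lambda^2$. Since $\Phi$ never increases, its final value is at most
$$\max\{8\lambda^2W^2,\ 16n^2\lambda^2/T\}\le16\lambda^2W^2. \qquad ∎$$

Lemma 3 controls only the average query. Algorithm 1 uses scalar queries to find out which queries were served well, and then repeats on the others.

---
**Algorithm 1** Vector Queries

Set $U'=U$. Repeat at most $\lambda$ times, stopping when $U'$ is empty:

1. Apply Lemma 3 to $U'$. Let $(e_j)$ be an orthonormal basis of $E$. Put $a(u)=(e_j(u))_j$ and $b(x)=(\langle e_j,c_{v(x)}\rangle)_j$.
2. Measure the matrix $\sum_ib(x_i)\phi_i^T$, obtaining $\bar B$.
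3. Draw a probe set. For each $l$, obtain estimates $\bar m_l(u)$ from Lemma 2 with $s=s_l$, and measure $\sum_ib(x_i)s_l(x_i)$, obtaining $\bar b_l$.
4. Accept $u\in U'$ if $\|a(u)\|\le2\sqrt T$ and $|\bar m_l(u)-a(u)^T\bar b_l|\le18\lambda W$ for all $l$.
5. For each accepted $u$, set $\bar M(u)=\bar B^Ta(u)$ and remove $u$ from $U'$.

Set $\bar M(u)=0$ for any remaining $u$, and return $\bar M$.

---

**LEMMA 4.** *Algorithm 1 has budget $4\lambda^2$ and, given the values $v_i$ and $\phi_i$, runs in time $\mathrm{poly}(n,|U|,|V|,N)$. For every database and every fixed unit vector $\psi\in\mathbb R^N$, with probability at least $1-1/n$,*
$$\max_{u\in U}\big|\psi^T(\bar M(u)-M(u))\big|\le60\lambda^2W .$$

PROOF. We have $\|b(x)\|\le1$, so each round charges at most $2+2\lambda$. This gives the budget. The time bound is immediate from the description.

Fix a round. Since $c(u,v(x))=a(u)^Tb(x)+r_{v(x)}(u)$, the quantity $\bar m_l(u)-a(u)^T\bar b_l$ estimates
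$$\sum_ir_{v_i}(u)s_l(x_i)=\gamma_l^TQ(u)/\lambda .$$
If $\|a(u)\|\le2\sqrt T$, then Lemma 2 and (E3) bound its error by $7\lambda W+2\lambda L\sqrt T\le10\lambda W$.

The average of $\|a(u)\|^2$ over $U'$ equals $\dim E\le T$. By Markov's inequality and Lemma 3, at least half of the $u\in U'$ satisfy both $\|a(u)\|\le2\sqrt T$ and $\|Q(u)\|\le8\lambda W$. By (E2), these are accepted. Hence $U'$ is empty after at most $1+\log_2|U|\le\lambda$ rounds.

Conversely, every accepted $u$ has $\max_l|\gamma_l^TQ(u)|/\lambda\le28\lambda W$. By (E2), $\|Q(u)\|\le56\lambda^2W$. Finally,
$$\bar M(u)=M(u)-Q(u)+\mathcal N(0,L^2\|a(u)\|^2I),$$
and (E3) bounds the component of the noise along $\psi$ by $3\lambda W$. ∎

## 5. ANALYTIC OBJECTIVE FUNCTIONS

We now reduce an analytic objective to vector-valued queries in which $|U|$, $|V|$ and $N$ are polynomial in $n$. A hash of $O(\log n)$ bits determines $x^T\omega$ up to a small constant. Within that distance, a short Taylor expansion is very accurate. Its coefficients depend only on the two hash values, and they form the matrix $c$.

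### 5.1 Expansion

Lift $x$ and $\omega$ to unit vectors in $\mathbb R^{d+2}$:
$$\tilde x=\big(x,\sqrt{1-\|x\|^2},0\big),\qquad\tilde\omega=\big(\omega/R,\,0,\sqrt{1-\|\omega\|^2/R^2}\big).$$
A *sign hash* is the map $z\mapsto\mathrm{sgn}(g^Tz)$ for a standard Gaussian vector $g$. The product of its values at $\tilde x$ and $\tilde\omega$ has mean $\tau=\frac2\pi\arcsin(x^T\omega/R)$ [7]. Thus
$$\ell(x^T\omega)=h(\tau),\qquad\text{where }h(\tau)=\ell\big(R\sin(\pi\tau/2)\big).$$
For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

**LEMMA 5.** *Let $\ell$ be real analytic near $[-R,R]$. There are constants $\kappa\in(0,1/16]$ and $\theta>0$ with the following property. For each $m\ge2$, there are polynomials $p$ and $q_t$, for $t\in[-1,1]$, of degree $O(\log m)$ such that $\|p\|_1=O(m^{1/4})$, $\|q_t\|_1=O(m^{-\kappa})$, and*
$$|h(\tau)-p(\tau)-q_t(\tau)|=O(1/m)\qquad\text{for all }\tau,t\in[-1,1]\text{ with }|\tau-t|\le\theta .$$

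PROOF. The Chebyshev coefficients of $h$ are $O(e^{-\beta k})$ for some $\beta\in(0,1]$. Put $\kappa=\beta/16$. Choose $r\in(0,1]$ so that the closed complex $r$-neighborhood $\Omega$ of $[-1,1]$ lies in the Bernstein ellipse with parameter $e^{\beta/2}$. The Chebyshev polynomial $T_k$ satisfies $|T_k|\le e^{\beta k/2}$ on $\Omega$, and its recurrence gives $\|T_k\|_1\le(1+\sqrt2)^k\le e^k$.

Let $p$ be the Chebyshev series of $h$ truncated at degree $\lceil\frac14\ln m\rceil$. Then $\|p\|_1=O(m^{1/4})$, and $|h-p|\le\eta$ on $\Omega$ for some $\eta=O(m^{-2\kappa})$.

Let $q_t$ be the Taylor polynomial of $h-p$ at $t$, of degree $J=\lceil\kappa\ln m/\ln(2/r)\rceil$. By Cauchy's estimate, the coefficient of $(\tau-t)^k$ is at most $\eta r^{-k}$ in absolute value. Expanding in powers of $\tau$ gives
$$\|q_t\|_1\le\eta\sum_{k\le J}(2/r)^k\le2\eta(2/r)^J=O(m^{-\kappa}).$$
Put $\theta=r(r/2)^{1/\kappa}$, so that $\theta/r\le1/2$. For $|\tau-t|\le\theta$, the Taylor remainder is at most $\eta\sum_{k>J}(\theta/r)^k\le\eta(\theta/r)^J\le\eta/m$. ∎

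### 5.2 The Mechanism

Let $m=\epsilon n/d$, and take the polynomials of Lemma 5. Let $K=O(\log n)$ bound their degrees, and let $\Lambda=O(m^{-\kappa})$ be a positive bound on all $\|q_t\|_1$. Write $p(\tau)=\sum_kp_k\tau^k$. Set
$$H=\lceil6\theta^{-2}\ln n\rceil,\qquad U=V=\{\pm1\}^H,\qquad N=n^3 .$$
Define matrices $c_0,\dots,c_K$ with entries in $[-1,1]$ by
$$q_{u^Tv/H}(\tau)=\Lambda\sum_{k=0}^Kc_k(u,v)\,\tau^k .$$

Let $X$ be the set of points of the unit ball whose coordinates are multiples of $1/nd$. We round each record and each $\omega/R$ coordinatewise toward zero, so that they lie in $X$. This changes the objective by $O(1/n)$.

---
**Algorithm 2** Adaptive Functional Mechanism

Run $G=\lceil8\ln(2n|X|)\rceil$ independent copies of Steps 1–4. Treat all the copies as one procedure, and apply Lemma 1 to it with $\rho=1/2n$.

1. Draw $H$ public sign hashes. Let $v(z)\in\{\pm1\}^H$ list their values at $z$.
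2. For $0\le k\le K$, define $\phi_k(z)\in\mathbb R^N$. Each coordinate is $N^{-1/2}$ times the product of $k$ fresh public sign hashes of $z$.
3. For each $k$, measure $\sum_i\phi_k(\tilde x_i)$, obtaining $\bar S_k$.
4. For each $k$, run Algorithm 1 with $c_k$, $v$ and $\phi_k$ on the lifted records, obtaining $\bar M_k$.

The value $\bar f(\omega)$ is the median, over the copies, of
$$\frac1n\sum_{k=0}^K\phi_k(\tilde\omega)^T\Big(p_k\bar S_k+\Lambda\,\bar M_k\big(v(\tilde\omega)\big)\Big).\tag{1}$$

---

Step 3 plays the role of the original FM. Step 4 releases the part of the objective that the global polynomial misses.

**THEOREM 1.** *Let $\ell$ be real analytic near $[-R,R]$. There is $\kappa>0$, depending only on $\ell$ and $R$, such that for all $n$, $d$ and $\epsilon\in(0,1]$, an efficient $\epsilon$-differentially private release satisfies*
$$\sup_{\|\omega\|\le R}|\bar f(\omega)-f_D(\omega)|=O\Big(\big(\tfrac{d}{\epsilon n}\big)^{1/2+\kappa}\log^5n\Big)$$
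*with probability at least $1-1/n$. The degree of its running time depends only on $\ell$ and $R$.*

PROOF. If $n$ is bounded or $m=O(\log^4n)$, the zero function meets the bound. Otherwise we use Algorithm 2, and we have $d\le n$.

*Privacy and time.* We have $\ln|X|=O(d\log n)$, $G=O(d\log n)$ and $\lambda=O(\log n)$. The budget is
$$\Gamma=G(K+1)(1+4\lambda^2)=O(d\log^4n),$$
which does not depend on the scale. Lemma 1 therefore gives $\epsilon$-differential privacy with a scale satisfying $L/n=O(m^{-1}\log^4n)$. In the case under consideration, $L\le n$, as Section 4 requires. Since $|U|=|V|=2^H=n^{O(1)}$, the release is efficient.

*Accuracy of one copy.* Consider the unmodified procedure, and fix $\omega$ with $\omega/R\in X$. Let $\tau_i$ be the value of $\tau$ for $(x_i,\omega)$, and let $t_i=v(\tilde\omega)^Tv(\tilde x_i)/H$. By Hoeffding's inequality, with probability $1-o(1)$,
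$$|t_i-\tau_i|\le\theta\quad\text{and}\quad\big|\phi_k(\tilde\omega)^T\phi_k(\tilde x_i)-\tau_i^k\big|\le1/n\qquad\text{for all }i,k .$$
Condition on hashes with this property. If $\bar S_k$ and $\bar M_k$ were exact, (1) would be within $(\|p\|_1+\Lambda)/n$ of
$$\frac1n\sum_i\big(p(\tau_i)+q_{t_i}(\tau_i)\big)=f_D(\omega)+O(1/m).$$

Now apply (E3) to each $\bar S_k$, and apply Lemma 4 to each $\bar M_k$ with the unit vector $\phi_k(\tilde\omega)$. With probability $1-o(1)$, the additional error is at most
$$\|p\|_1\frac{\lambda L}{n}+60\Lambda(K+1)\lambda^2\sqrt{\frac Ln}=O\big((m^{-3/4}+m^{-1/2-\kappa})\log^5n\big).$$
Since $m\le n$ and $\kappa\le1/4$, each copy meets the claimed bound at $\omega$ with probability at least $3/4$.

*Uniformity.* By Hoeffding's inequality, the median fails at $\omega$ with probability at most $e^{-G/8}\le1/(2n|X|)$. A union bound over $X$ contributes $1/2n$ to the failure probability. The phantoms contribute another $1/2n$. ∎

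The logistic loss is real analytic on $\mathbb R$, so Theorem 1 applies to logistic regression at every radius.

## 6. NON-ANALYTIC OBJECTIVE FUNCTIONS

This section proves the converse. Section 6.1 shows that a non-analytic loss correlates with a rapidly oscillating function more than an analytic one can. Sections 6.2 and 6.3 use that correlation to trace a record. The auxiliary notation is independent of Sections 4 and 5.

### 6.1 A Test for Analyticity

Let $Y$ be the sum of $w$ independent uniform variables on $[-\frac12,\frac12)$, and define
$$G_w(a,h)=\mathbb E\big[\ell(a+hY)\cos(2\pi Y)\big].$$
The next lemma is a variant of the Fourier–Bros–Iagolnitzer criterion [25], with a compactly supported window in place of a Gaussian.

**LEMMA 6.** *Let $\ell$ be locally Lipschitz, and let $c>0$ and $b\ge1$. Suppose that $|G_w(a,h)|\le e^{-cw}$ for all large even $w$, all $|a-t_0|\le1$, and all $0<h\le1/bw$. Then $\ell$ is analytic at $t_0$.*

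PROOF. Take $t_0=0$. The hypothesis involves only values of $\ell$ on $[-3/2,3/2]$. We may therefore modify $\ell$ elsewhere to make it Lipschitz and compactly supported.

Write $\mathrm{sinc}\,s=(\sin s)/s$. The Fourier transform of $G_w(\cdot,h)$ is $\hat\ell(\xi)\mu(h\xi)$, where
$$\mu(s)=\tfrac12\big(\mathrm{sinc}^w(s/2-\pi)+\mathrm{sinc}^w(s/2+\pi)\big).$$
This function is smooth, even and nonnegative, and $\mu(0)=0$. It is at most $(4/s)^w$ for $s\ge16$, and at least $1/4$ for $|s-2\pi|\le1/w$. Hence $I=\int_0^\infty\mu(s)\,ds/s$ is finite, and $I=\Omega(1/w)$.

Put $h_0=1/bw$ and
$$\ell_1(a)=\frac1I\int_0^{h_0}G_w(a,h)\,\frac{dh}h .$$
Since $\mathbb E\cos(2\pi Y)=0$, the Lipschitz condition gives $|G_w(a,h)|=O(hw)$ for all $a$. Use this bound for $h\le e^{-cw}$ and the hypothesis for larger $h$. The result is $|\ell_1|=O(w^2e^{-cw})$ on $[-1,1]$.

The function $\ell-\ell_1$ is continuous and compactly supported. Its Fourier transform is $\hat\ell(\xi)\Psi(\xi)$, where $\hat\ell$ is bounded and
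$$\Psi(\xi)=\frac1I\int_{h_0|\xi|}^\infty\mu(s)\,\frac{ds}s\in[0,1].$$
Let $\Xi=16/h_0$. For $|\xi|\ge\Xi$, we have $\Psi(\xi)=O((4/h_0|\xi|)^w)$. So Fourier inversion applies, and these frequencies contribute $O(w4^{-w})$.

For $|\xi|\le\Xi$, replace $e^{i\xi a}$ in the inversion formula by its Taylor polynomial of degree $K=\lceil6\Xi\rceil$. For $|a|\le1$, the pointwise error is at most $\Xi^{K+1}/(K+1)!\le2^{-K}$, so the integrated error is $O(\Xi2^{-K})$.

Thus, for every large even $w$, a polynomial of degree $O(w)$ approximates $\ell$ on $[-1,1]$ within $e^{-\Omega(w)}$. The converse of Bernstein's theorem completes the proof. ∎

### 6.2 Learning Parity with Noise

The problem $\mathrm{LPN}(r,N,\eta)$ is to distinguish $(A,As+e)$ from $(A,y)$. Here $A\in\mathbb F_2^{N\times r}$, $s$ and $y$ are uniform, and the entries of $e$ are independent Bernoulli($\eta$) variables.

**ASSUMPTION 1 (EXPONENTIAL LPN).** *There is $c_0\in(0,1]$ such that for every integer $B$, some $\eta\in(0,1/4]$ has the following property. For all large $r$, no non-uniform algorithm with running time $2^{c_0\eta r}$ solves $\mathrm{LPN}(r,Br,\eta)$ with advantage $2^{-c_0\eta r}$.*

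The assumption concerns only linearly many samples. It says that, at small enough noise, guessing $r$ noiseless equations is optimal up to a universal constant in the exponent. This agrees with the behavior of the known information set decoding algorithms at low noise [5].

We need hardness to survive the disclosure of one parity check. The argument follows the idea used for extended LWE in [2].

**LEMMA 7.** *Let $z\in\mathbb F_2^N$ be a random vector of weight $w\ge1$, and let $A\in\mathbb F_2^{N\times r}$ be uniform subject to $z^TA=0$. Put $\beta=(1-2\eta)^w$. Given $(z,A)$, let $y^{\pm}$ have density $1\pm\beta(-1)^{z^Ty}$ with respect to the uniform distribution. A test that distinguishes $(z,A,As+e)$ from $(z,A,y^+)$ with advantage $\nu$ solves $\mathrm{LPN}(r+1,N,\eta)$ with advantage $\nu/4$, at the added cost of sampling $z$ and $O(Nr)$ operations.*

PROOF. Given a challenge $([a_0\mid A_1],y)$, sample $z$. If $z^Ta_0=0$, which has probability $1/2$, output 0. Otherwise put $A=A_1+a_0z^TA_1$ and run the test on $(z,A,y)$. Given $z$, the matrix $A$ is uniform subject to $z^TA=0$, and it is independent of $a_0$.

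In the LPN case, $y=As+e+s'a_0$ for an independent uniform bit $s'$. If $s'=0$, then $y=As+e$. If $s'=1$, then $y$ is uniform subject to $z^Ty=1+z^Te$. Since $\mathbb E(-1)^{z^Te}=\beta$, this is the law of $y^-$.

In the uniform case, $y$ is an equal mixture of $y^+$ and $y^-$. The $y^-$ terms cancel, which leaves advantage $\nu/4$. ∎

### 6.3 Tracing a Record

**THEOREM 2.** *Suppose that Assumption 1 holds. Let $\ell$ be locally Lipschitz and not analytic at $t_0$, and let $R\ge2|t_0|+3$. For any constants $\epsilon,C,\zeta>0$ and any $\delta=o(1/n)$, no efficient $(\epsilon,\delta)$-differentially private release has error $\alpha=Cd^Cn^{-\zeta}$ for all $n$ and $d$.*

PROOF. Suppose that such a release exists. We may assume $C\ge1$ and $\zeta\le1/4$. Stop it after $n^3$ times its expected time bound. This changes each output distribution by at most $n^{-3}$ in total variation, so $\delta$ remains $o(1/n)$ and the success probability is $2/3-o(1)$.

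*Parameters.* The tests below generate a database, run the release once, and evaluate it once. When $d=O(\log n)$ and $n$ is large, they take time at most $n^{C_1}$, for a constant $C_1\ge2$ that depends only on the release.

Choose an even integer $k$ with $\zeta c_0k/2C_1\ge6$. Put $B=2^k$, and take $\eta$ from Assumption 1. For large $w$, set
$$N=Bw,\quad d=N+1,\quad r=kw/2,\quad n=\lfloor2^{c_0\eta r/C_1}\rfloor,\quad\beta=(1-2\eta)^w\ge2^{-4\eta w}.$$
Then $N\le Br$, $d=O(\log n)$, and $\alpha\le\mathrm{poly}(w)2^{-6\eta w}$. We claim that, for all large $w$,
$$\beta\,|G_w(a,h)|\le2\alpha\qquad\text{whenever }|a-t_0|\le1\text{ and }0<h\le1/(w\sqrt B).\tag{2}$$
The claim gives $|G_w(a,h)|\le2^{-\eta w}$ for large $w$. Lemma 6 then makes $\ell$ analytic at $t_0$, a contradiction. To prove the claim, suppose that (2) fails for some $a$ and $h$.

*Encoding.* Let $g(\theta)=\mathbb E[\ell(a+hY)\mid Y\equiv\theta \bmod 1]$. Since $Y$ is uniform modulo 1,
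$$G_w(a,h)=\tfrac12\int_0^1\big(g(\theta)-g(\theta+\tfrac12)\big)\cos(2\pi\theta)\,d\theta .$$
Fix $\theta$ with $g(\theta+\frac12)-g(\theta)\ge2|G_w(a,h)|$.

Divide the $N$ coordinates into $w$ blocks of size $B$. We encode $y\in\mathbb F_2^N$ as a record using additive masks, in the manner of Kilian [22]. Draw $\rho_1,\dots,\rho_w$ uniformly modulo 1, subject to $\sum_j\rho_j\equiv\theta$. For coordinate $i$ in block $j$, let $\xi_i\in[-\frac12,\frac12)$ be congruent to $\rho_j+y_i/2$. The record is $x=(\frac12,\xi/\sqrt N)$, which lies in the unit ball.

Let $z$ be uniform among the $B^w$ binary vectors with exactly one 1 in each block. Put $\omega_z=(2a,h\sqrt N z)$. Then $\|\omega_z\|\le2|a|+hw\sqrt B\le R$, and $x^T\omega_z=a+hz^T\xi$. The $w$ entries of $\xi$ chosen by $z$ are uniform, subject to their sum being congruent to $\theta+z^Ty/2$. Therefore
$$\mathbb E\big[\ell(x^T\omega_z)\mid z,y\big]=g(\theta+z^Ty/2).$$

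*An influential record.* Draw $A\in\mathbb F_2^{N\times r}$ uniformly subject to $z^TA=0$. Let $\mathbf 1_1$ be the indicator of the first block, so that $z^T\mathbf 1_1=1$. A record of *type* $b\in\{0,1\}$ encodes $As+e+b\mathbf 1_1$, with fresh $s$, $e$ and masks. Its mean loss $\mu_b$ at $\omega_z$ does not depend on $(z,A)$, and
$$\mu_1-\mu_0=\beta\big(g(\theta+\tfrac12)-g(\theta)\big)>4\alpha .$$

Let $J(z,\bar f)$ be the indicator of $\bar f(\omega_z)>(\mu_0+\mu_1)/2$. Let $p_j$ be its mean when the first $j$ records have type 1 and the rest have type 0. Since $\alpha\ge n^{-1/4}$, Hoeffding's inequality and the accuracy of the release give $p_0\le1/3+o(1)$ and $p_n\ge2/3-o(1)$. Fix $j$ with $p_j-p_{j-1}\ge1/4n$.

All records other than the $j$-th can be generated from $A$. By Lemma 7 and Assumption 1, replacing $As+e$ by $y^+$ in record $j$ changes each of $p_{j-1}$ and $p_j$ by at most $4n^{-C_1}=o(1/n)$. Also, $y^++\mathbf 1_1$ has the law of $y^-$, and the densities of $y^+$ and $y^-$ differ by $2\beta(-1)^{z^Ty}$. Hence, in the experiment where record $j$ encodes a *uniform* $y$,
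$$\big|\mathbb E\big[(-1)^{z^Ty}J(z,\bar f)\big]\big|\ge1/16n .\tag{3}$$

*Contradiction with privacy.* In that experiment, $z$ is independent of $(y,\bar f)$ given $A$. Define
$$S(A,y,\bar f)=\sum_z\Pr[z\mid A]\,(-1)^{z^Ty}J(z,\bar f)\in[-1,1].$$
By (3), $\mathbb E|S(A,y,\bar f)|\ge1/16n$.

Let $\bar f'$ be the output when record $j$ is replaced by the zero vector. Now $y$ is independent of $(A,\bar f')$. Parseval's identity over $y$ gives
$$\mathbb E\,S(A,y,\bar f')^2\le\mathbb E\max_z\Pr[z\mid A]=\sum_A\max_z\Pr[z,A]\le2^{Nr}B^{-w}2^{-(N-1)r}=2^{-r}.$$
Since $n\le2^{r/4}$, differential privacy yields
$$\mathbb E|S(A,y,\bar f)|\le e^\epsilon2^{-r/2}+\delta=o(1/n).$$
This contradiction proves (2). ∎

Theorems 1 and 2 together give the characterization.

**COROLLARY 1.** *Suppose that Assumption 1 holds. For a locally Lipschitz loss $\ell$ and a fixed $\epsilon\in(0,1]$, the following are equivalent.*

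1. *$\ell$ is real analytic on $\mathbb R$.*
2. *For every $R$, some efficient $\epsilon$-differentially private release has error $\mathrm{poly}(d)\,n^{-\zeta}$ with $\zeta>0$.*
3. *For every $R$, some efficient $\epsilon$-differentially private release has error $\mathrm{poly}(d)\,n^{-\zeta}$ with $\zeta>1/2$.*

## 7. LIMITS FOR LOGISTIC REGRESSION

This section compares Theorem 1 with unrestricted private algorithms and with mechanisms of FM's form. Throughout, $\ell(t)=\ln(1+e^t)$, the constants $R$ and $\epsilon$ are fixed, and there is no bound on running time.

Call a release *additive* if it is obtained by post-processing an $\epsilon$-differentially private vector $\sum_i\psi(x_i)+Z$. Here $\psi$ is any fixed map into a finite-dimensional space, and $Z$ is independent of the data. FM is additive, whichever approximation of the loss it uses.

Let $\mathcal Y=\{y\in\{\pm1\}^d:y_d=1\}$. The functions $\chi_S(y)=\prod_{j\in S}y_j$ with $|S|$ even are exactly the $2^{d-1}$ characters of the group $\mathcal Y$.

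**LEMMA 8.** *Let $d$ be large, and let $\nu=2^{-7.5d/R}$. Suppose that the records are $y_i/\sqrt d$ with $y_i\in\mathcal Y\cup\{0\}$. From any function uniformly within $\alpha$ of $f_D$, one can estimate $\frac1n\sum_i\chi_S(y_i)$ within $\alpha/\nu$, for every nonempty $S$ of even size.*

PROOF. Let $k=|S|$. Let $z$ be uniform in $\{\pm1\}^S$ and zero outside $S$. Changing signs in $z$ gives
$$\mathbb E_z\big[\chi_S(z)f_D(Rz/\sqrt d)\big]=\frac{\nu_k}n\sum_i\chi_S(y_i),\qquad\nu_k=\mathbb E_z\Big[\chi_S(z)\,\ell\Big(\frac Rd\sum_jz_j\Big)\Big].$$
It suffices to show $|\nu_k|\ge\nu$. Integrating the classical formula $\ell''(t)=\int_0^\infty\xi\cos(\xi t)/\sinh(\pi\xi)\,d\xi$ twice gives
$$\ell(t)=\ln2+\frac t2+\int_0^\infty\frac{1-\cos\xi t}{\xi\sinh\pi\xi}\,d\xi .$$
Since $k\ge2$ is even, the constant and linear terms contribute nothing to $\nu_k$, and
$$|\nu_k|=\int_0^\infty\frac{\sin^k(R\xi/d)}{\xi\sinh\pi\xi}\,d\xi .$$
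The numerator is nonnegative, and it is at least $1/2$ for $R\xi/d\in[\pi/2,\pi/2+1/d]$. Hence $|\nu_k|=\Omega(e^{-\pi^2d/2R}/d)$. This exceeds $\nu$ for large $d$, because $\pi^2/(2\ln2)<7.5$. ∎

Part (a) below applies the reconstruction attack of Dwork and Yekhanin [14]. Part (b) applies the parity argument familiar from local privacy [21].

**THEOREM 3.** *Let $n$ be a large power of two. For the logistic loss, each of the following holds in some dimension $d=O(\log n)$.*

*(a) No $\epsilon$-differentially private release has error $n^{-1/2-8/R}$.*

*(b) No additive release has error $n^{-16/R}$.*

PROOF. (a) Take $n=2^{d-1}$ and independent uniform bits $b_1,\dots,b_n$. Let $y_i$ be the $i$-th element of $\mathcal Y$ if $b_i=1$, and zero otherwise.

By Lemma 8, a successful release with error $\alpha$ gives every nonconstant Walsh–Hadamard coefficient of $b$ within $n\alpha/\nu$. The constant coefficient is within $n^{2/3}$ of $n/2$ with probability $1-o(1)$. Inverting the transform gives $\hat b$ with
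$$\|\hat b-b\|^2\le(n\alpha/\nu)^2+n^{1/3}.$$
For $\alpha=n^{-1/2-8/R}$, this is $o(n)$. Rounding then recovers all but $o(n)$ bits with probability $2/3-o(1)$.

However, given the output and all other bits, privacy leaves each value of $b_i$ a probability of at least $1/(1+e^\epsilon)$. The number of wrong guesses therefore stochastically dominates a binomial variable with mean $n/(1+e^\epsilon)$. This is a contradiction.

(b) Fix $n-1$ records and subtract their features. This shows that the one-record map $y\mapsto\psi(y/\sqrt d)+Z$ is $\epsilon$-differentially private. Let $p_y\le e^\epsilon$ be its output density, relative to its output law at one fixed element of $\mathcal Y$.

For nonempty $S$ of even size, let $P_S^{\pm}$ be uniform on $\{y\in\mathcal Y:\chi_S(y)=\pm1\}$. The one-record outputs under $P_S^+$ and $P_S^-$ have total variation distance $d_S=\int|\mathbb E_{y\in\mathcal Y}\,\chi_S(y)p_y|$. The Cauchy–Schwarz inequality and Parseval's identity give $\sum_Sd_S^2\le e^{2\epsilon}$. For a suitable $d=2\log_2n+O_\epsilon(1)$, some $S$ therefore has $d_S\le1/4n$.

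Draw $n$ independent records, and change their law from $P_S^+$ to $P_S^-$ one record at a time. At each change, adding the features of the other records is post-processing. The law of the noisy sum thus moves by at most $1/4$ in total.

By Lemma 8, a release with error less than $\nu$ distinguishes the two extremes with advantage at least $1/3$. So the error is at least $\nu=\Omega(n^{-15/R})$, which exceeds $n^{-16/R}$ for large $n$. ∎

## 8. CONCLUSION AND FUTURE WORK

On a fixed parameter ball, every analytic regression objective can be released under pure differential privacy in expected polynomial time, with an error exponent above $1/2$. For logistic regression at large radius, no additive mechanism reaches that exponent. Under the exponential LPN assumption, no other locally Lipschitz loss has an efficient release with a polynomial rate at every radius.

Three questions remain open. The first is the exact optimal exponent at a given radius, which for logistic regression we locate only between $1/2+\kappa$ and $1/2+8/R$. The second is how far the running time of AFM can be reduced. The third is whether Theorem 2 follows from a worst-case hardness assumption.
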